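\documentclass[hidelinks,reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem,float,hyperref}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\inprod{\langle}{\rangle}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Reweighted PCA for Non-Gaussian Component Analysis:\\ A Short Proof via a Trace Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Non-Gaussian Component Analysis (NGCA), one observes a random vector that is gaussian noise in all directions orthogonal to an unknown subspace $E$, and tries to locate $E$. Tan and Vershynin proved that their spectral algorithm, Reweighted PCA, finds a direction in $E$ from polynomially many samples.

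We give a short, self-contained proof of this theorem. When the two scaling parameters of the algorithm are suitably matched, a linear combination of the traces of its two centered test matrices is exactly a sum of squares, with one term for each moment of the data. Keeping a single term replaces the moment comparisons and Taylor remainder estimates of the original proof. The parameters are explicit, and the sample bound has total degree $7r+10$, where $r$ is any order at which a moment is non-gaussian.
\end{abstract}

\section{Introduction}

\subsection{Non-Gaussian Component Analysis}

Suppose that high-dimensional data consist of a signal, confined to a subspace, together with independent gaussian noise. Once the data are whitened, their covariance says nothing about this subspace, and it has to be found from finer features of the distribution.

\begin{definition}[Isotropic NGCA model]
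A random vector $X$ in $\R^n$ follows the model with $d$-dimensional signal subspace $E$ if
\begin{equation} \label{eq: model}
X = (\tilde X,\tilde g) \in E \oplus E^\perp, \qquad \E X = 0, \qquad \E XX^T = I_n,
\end{equation}
where $\tilde g$ is standard gaussian in $E^\perp$ and independent of $\tilde X$.
\end{definition}

We assume that $X$ is subgaussian, and fix $K \geq 2$ such that
\begin{equation} \label{eq: subgaussian}
\E \exp\big(\inprod{X,v}^2/K^2\big) \leq 2 \qquad \text{for all } v \in S^{n-1}.
\end{equation}
If the subgaussian norm of $X$ is at most $K_0 \geq 1$, one can take $K$ to be an absolute multiple of $K_0$ \cite{Vershynin}. Since $K \geq 2$, a standard gaussian vector also satisfies \eqref{eq: subgaussian}.

\subsection{Previous work on NGCA}

The problem was posed by Blanchard et al.\ \cite{Blanchard}, who used gaussian integration by parts to produce vectors in $E$. Vempala and Xiao \cite{VX} analyzed a local search method based on moments. Tan and Vershynin \cite{TV} introduced Reweighted PCA, drawing on \cite{BV,GVX}, and proved that it finds at least one direction in $E$. This result, Theorem 2.4 in the April 2017 version of \cite{TV}, is our subject. Later, Goyal and Shetty \cite{GS} used an entropy method to recover all of $E$ when every marginal of $\tilde X$ is far from gaussian, and Dudeja and Hsu \cite{DH} studied a spectral estimator for $d=1$. These works analyze other algorithms, and we know of no proof of the guarantee for Reweighted PCA besides the original one.

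That proof first uses rotational symmetrization to show that the norm of $X$, or the inner product of two copies of $X$, has a non-gaussian moment. It then follows this moment through the Taylor expansions of two log-partition functions, with explicit control of the remainders. Finally it passes to samples by nets and truncation, finds an eigengap by the pigeonhole principle, and applies the Davis--Kahan theorem. We replace the first two stages by one identity, and the last by a moment inequality and a few lines of linear algebra. No result of \cite{TV} is assumed, but we keep its plan of finding an outlying eigenvalue through a trace.

\subsection{Kernel identities in other contexts}

Moments of inner products are inner products of moment tensors. Tan \cite{Tan} applied this fact to power series with coefficients of one sign, whose positivity properties go back to Schoenberg \cite{Schoenberg}, and it is also the starting point of \cite{TV}. Our sum of squares is a squared maximum mean discrepancy \cite{Gretton}. The closest computation we know is due to Kellner and Celisse \cite{KC}, who evaluate the discrepancy from a gaussian law for the kernel $e^{\inprod{x,y}}$. Our kernel comes from applying to $e^{t\inprod{x,y}}$ a differential operator in $t$ that annihilates its gaussian average. Henze and Visagie \cite{HV} use a similar device on the moment generating function. What is new here is that this kernel has the required positivity, and that its discrepancy is given exactly by the traces of the matrices in Reweighted PCA.

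\section{Main results} \label{sec: main}

Let $X'$ be a copy of $X$ and let $g,g'$ be standard gaussian vectors in $\R^n$, all four independent. The test matrices of \cite{TV} are
\[
\Phi_\alpha = \frac{\E e^{-\alpha\norm{X}_2^2}XX^T}{\E e^{-\alpha\norm{X}_2^2}}
\quad\text{and}\quad
\Psi_\alpha = \frac{\E e^{-\alpha\inprod{X,X'}}X(X')^T}{\E e^{-\alpha\inprod{X,X'}}}.
\]
Their eigenvalues are to be compared with $\varphi(\alpha) = (2\alpha+1)^{-1}$ and $\psi(\alpha) = \alpha(\alpha^2-1)^{-1}$ respectively. Subtracting these values and clearing denominators gives the symmetric matrices
\begin{equation} \label{eq: A and B}
A_\alpha := \E e^{-\alpha\norm{X}_2^2}\big(XX^T - \varphi(\alpha) I_n\big),
\qquad
B_\alpha := \E e^{-\alpha\inprod{X,X'}}\big(X(X')^T - \psi(\alpha) I_n\big).
\end{equation}
We measure non-gaussianness at order $j$ by
\[
T_j := \E X^{\otimes j} - \E g^{\otimes j} \in \R^{n^j}
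\quad\text{and}\quad
D_j := \sup_{v \in E \cap S^{n-1}} \abs*{\E\inprod{X,v}^j - \E\inprod{g,v}^j}.
\]
The second quantity is written $D_{\tilde X,j}$ in \cite{TV}.

\begin{theorem}[Gaussian test, exact form] \label{thm: test}
Let $X$ satisfy \eqref{eq: model} and \eqref{eq: subgaussian} with $d \geq 1$, and let $0 < t \leq 1/(4\sqrt n K^2)$. Then
\begin{equation} \label{eq: identity}
\tr B_{-t} - 2t \tr A_{-t^2/2} = \sum_{j=1}^\infty \Big(j - \frac{nt^2}{1-t^2}\Big)\frac{t^{j-1}}{j!}\,\norm{T_j}_2^2.
\end{equation}
Consequently, for every $r \geq 2$,
\begin{equation} \label{eq: signal}
\max\big\{\norm{A_{-t^2/2}},\norm{B_{-t}}\big\} \geq \frac{D_r^2\,t^{r-1}}{2d\,r!}.
\end{equation}
\end{theorem}

The algorithm, which we leave unchanged, computes the test matrices from a sample and keeps their outlying eigenspaces.

\begin{algorithm}[H]
\caption{{\sc Reweighted PCA} \cite{TV}}
\begin{algorithmic}[1]
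\REQUIRE Independent copies $X_1,\ldots,X_N,X_1',\ldots,X_N'$ of $X$; $\alpha_1,\alpha_2 \in \R$; $\beta_1,\beta_2 > 0$.
\STATE With $w_i = e^{-\alpha_1\norm{X_i}_2^2}$ and $w_i' = e^{-\alpha_2\inprod{X_i,X_i'}}$, form
\[
\hat\Phi = \frac{\sum_i w_i X_iX_i^T}{\sum_i w_i},
\qquad
\hat\Psi = \frac{\sum_i w_i'\big(X_i(X_i')^T + X_i'X_i^T\big)}{2\sum_i w_i'}.
\]
\STATE Return the span $\hat E_\Phi$ of the eigenvectors of $\hat\Phi$ whose eigenvalues satisfy $\abs{\lambda - \varphi(\alpha_1)} > \beta_1$.
\STATE Return the span $\hat E_\Psi$ of the eigenvectors of $\hat\Psi$ whose eigenvalues satisfy $\abs{\lambda - \psi(\alpha_2)} > \beta_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for Reweighted PCA] \label{thm: guarantee}
Let $X$ satisfy \eqref{eq: model} and \eqref{eq: subgaussian}, and let $r$ be any order with $D := D_r > 0$. Given $\delta,\epsilon \in (0,1)$, put $p = \log(8/\delta)$ and choose
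\begin{equation} \label{eq: parameters}
0 < t \leq \frac{1}{2p\sqrt n K^2}, \qquad
\alpha_1 = -\frac{t^2}{2}, \qquad \alpha_2 = -t, \qquad
0 < \beta_1,\beta_2 \leq \frac{D^2t^{r-1}}{6d\,r!}.
\end{equation}
Suppose that
\begin{equation} \label{eq: N}
N \geq \frac{240^2\, n^2K^4p^3}{\epsilon^2\min\{\beta_1,\beta_2,1\}^2}.
\end{equation}
Then with probability at least $1-\delta$, the spaces $\hat E_\Phi$ and $\hat E_\Psi$ are not both trivial, and every unit vector in $\hat E_\Phi \cup \hat E_\Psi$ lies within distance $\epsilon$ of a unit vector in $E$.
\end{theorem}

If $t,\beta_1,\beta_2$ are within constant multiples of their upper bounds, then \eqref{eq: N} holds as soon as
\[
N \geq C_r\, d^2\, n^{r+1} K^{4r} \log^{2r+1}(8/\delta)\,\epsilon^{-2}\,(1+D^{-4}),
\]
where $C_r$ depends only on $r$ and those multiples. Since $d \leq n$, the right side is bounded by a polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$, $1/D$ and $K$ of total degree $7r+10$. Thus Theorem \ref{thm: guarantee} gives Theorem 2.4 of \cite{TV}, including the linear dependence of the degree on $r$. The assumption made there that $D_j = 0$ for $j<r$ is not needed. The algorithm takes $O(Nn^2)$ operations and two $n \times n$ eigendecompositions.

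\subsection{Organization of paper and notation}

Sections \ref{sec: test} and \ref{sec: guarantee} contain the complete proofs of Theorems \ref{thm: test} and \ref{thm: guarantee}. The appendices are complements and are not used in these proofs. Appendix \ref{app: tests} recovers the gaussian tests stated in Section 2 of \cite{TV}, and Appendix \ref{app: untied} lets $\alpha_1$ and $\alpha_2$ vary independently and take either sign. We write $\norm{\cdot}_2$ for the Euclidean norm of a vector or tensor, and $\norm{\cdot}$ for the operator norm.

\section{Proof of the gaussian test} \label{sec: test}

One random variable will control all the integrands in the paper.

\begin{lemma}[Envelope] \label{lem: envelope}
Let $U,V$ be independent random vectors satisfying \eqref{eq: subgaussian}. There is a random variable $R \geq 0$ such that
\[
\E e^R \leq 6, \qquad \norm{U}_2^2,\ \norm{V}_2^2 \leq nK^2R, \qquad \abs{\inprod{U,V}} \leq \sqrt n K^2R.
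\]
\end{lemma}

\begin{proof}
Let $K^2R$ be the largest of $\norm{U}_2^2/n$, $\norm{V}_2^2/n$ and $\inprod{V,U/\norm{U}_2}^2$, the last read as $0$ if $U=0$. The pointwise bounds follow at once. Each of these three variables $S$ has $\E e^{S/K^2} \leq 2$. For the first two, which are averages of squared coordinates, use convexity of the exponential. For the third, condition on $U$.
\end{proof}

We work with scaling parameters that satisfy, for some $p \geq 2$,
\begin{equation} \label{eq: range}
\abs{\alpha_1} \leq \frac{1}{2pnK^2}, \qquad \abs{\alpha_2} \leq \frac{1}{2p\sqrt n K^2}.
\end{equation}
This covers the parameters of Theorem \ref{thm: guarantee}, and those of Theorem \ref{thm: test} with $p=2$. If $R$ is the envelope of $(X,X')$, both weights $e^{-\alpha_1\norm{X}_2^2}$ and $e^{-\alpha_2\inprod{X,X'}}$ then lie between $e^{-R/(2p)}$ and $e^{R/(2p)}$.

\begin{lemma}[Gaussian directions] \label{lem: range}
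Under \eqref{eq: range}, the matrices $A_{\alpha_1}$ and $B_{\alpha_2}$ vanish on $E^\perp$. Being symmetric, they therefore map $\R^n$ into $E$.
\end{lemma}

\begin{proof}
Let $v \in E^\perp$ be a unit vector. The coordinate $\inprod{X,v}$ is standard gaussian and independent of the rest of $X$, so we may integrate by parts: $\E\inprod{X,v}F(X) = \E\,\partial_vF(X)$. With $w = e^{-\alpha_1\norm{X}_2^2}$ this gives
\[
\E\, wX\inprod{X,v} = (\E w)v - 2\alpha_1\E\, wX\inprod{X,v},
\]
which says that $A_{\alpha_1}v = 0$. With $w = e^{-\alpha_2\inprod{X,X'}}$, integrating by parts in $X'$ and then in $X$ gives
\[
\E\, wX\inprod{X',v} = -\alpha_2\E\, wX\inprod{X,v} = -\alpha_2(\E w)v + \alpha_2^2\,\E\, wX\inprod{X',v},
\]
which says that $B_{\alpha_2}v = 0$. All integrands are dominated by a multiple of $(1+R)e^{R/4}$, which justifies these steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: test}]
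Write $A = A_{-t^2/2}$, $B = B_{-t}$ and $\varphi = \varphi(-t^2/2) = (1-t^2)^{-1}$, and note that $\psi(-t) = t\varphi$. Consider the function
\[
f(s) := (s - nt\varphi)e^{ts} = \sum_{j=0}^\infty c_js^j, \qquad c_j = (j - nt^2\varphi)\frac{t^{j-1}}{j!}.
\]
Since $\inprod{x^{\otimes j},y^{\otimes j}} = \inprod{x,y}^j$, expanding the square gives
\begin{equation} \label{eq: square}
\norm{T_j}_2^2 = \E\inprod{X,X'}^j - 2\,\E\inprod{X,g}^j + \E\inprod{g',g}^j,
\end{equation}
with $T_0 = 0$. Multiply by $c_j$ and sum to obtain
\begin{equation} \label{eq: discrepancy}
\sum_{j=1}^\infty c_j\norm{T_j}_2^2 = \E f(\inprod{X,X'}) - 2\,\E f(\inprod{X,g}) + \E f(\inprod{g',g}).
\end{equation}
Fubini's theorem applies because $\sum_j\abs{c_js^j} \leq (\abs{s}+nt\varphi)e^{t\abs{s}}$, which is integrable for each of the three pairs by Lemma \ref{lem: envelope}.

The first expectation in \eqref{eq: discrepancy} is $\tr B$ by definition. For $s \sim N(0,\sigma^2)$ we have $\E e^{ts} = e^{t^2\sigma^2/2}$ and $\E se^{ts} = t\sigma^2e^{t^2\sigma^2/2}$. Conditioning on $X$, we find that the second expectation is
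\[
\E f(\inprod{X,g}) = t\,\E\, e^{t^2\norm{X}_2^2/2}\big(\norm{X}_2^2 - n\varphi\big) = t\tr A.
\]
The third is the same expression with $g'$ in place of $X$. It vanishes by Lemma \ref{lem: range}, because $g'$ follows the model with $E = \{0\}$. This proves \eqref{eq: identity}.

Our bound on $t$ gives $nt^2\varphi \leq 1$, so $c_j \geq 0$ for all $j \geq 1$ and $c_r \geq t^{r-1}/r!$ for $r \geq 2$. Also $D_r = \sup_v\abs{\inprod{T_r,v^{\otimes r}}} \leq \norm{T_r}_2$. Keep only the $r$-th term of \eqref{eq: identity}. Since $2t \leq 1$, and $A$ and $B$ have rank at most $d$ by Lemma \ref{lem: range}, we get
\[
\frac{D_r^2\,t^{r-1}}{r!} \leq \abs{\tr B} + \abs{\tr A} \leq 2d\max\{\norm{A},\norm{B}\}. \qedhere
\]
\end{proof}

\section{Proof of guarantee for Reweighted PCA} \label{sec: guarantee}

Let $z = \frac1N\sum_iw_i$ and $z' = \frac1N\sum_iw_i'$ be the average weights in the algorithm, and put
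\[
\hat A := z\big(\hat\Phi - \varphi(\alpha_1)I_n\big), \qquad \hat B := z'\big(\hat\Psi - \psi(\alpha_2)I_n\big).
\]
Each of $z,z',\hat A,\hat B$ is an average of $N$ i.i.d.\ terms, with $\E\hat A = A_{\alpha_1}$ and $\E\hat B = B_{\alpha_2}$. We treat all four with the Marcinkiewicz--Zygmund inequality: for i.i.d.\ vectors $Y_i$ in a Euclidean space and $p \geq 2$,
\begin{equation} \label{eq: MZ}
\norm[\Big]{\frac1N\sum_{i=1}^N Y_i - \E Y_1}_{L^p} \leq 2\sqrt{\frac pN}\,\norm{Y_1}_{L^p},
\qquad \text{where } \norm{Y}_{L^p} = (\E\norm{Y}_2^p)^{1/p}.
\end{equation}
To check this form of it, introduce independent random signs $\xi_i$ by symmetrization, at the cost of a factor $2$. Apply Khintchine's inequality $\norm{\sum_i\xi_ia_i}_{L^p}^2 \leq p\sum_ia_i^2$ \cite{Haagerup} conditionally in each coordinate. The triangle inequality in $L^{p/2}$, used over the coordinates and then over $i$, yields $\norm{\sum_i\xi_iY_i}_{L^p}^2 \leq pN\norm{Y_1}_{L^p}^2$.

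\begin{lemma}[Concentration] \label{lem: concentration}
Assume \eqref{eq: range} with $p = \log(8/\delta)$. If $0 < \eta \leq 1/8$ and $N \geq 30^2n^2K^4p^3/\eta^2$, then with probability at least $1-\delta$,
\[
\norm{\hat A - A_{\alpha_1}} \leq \eta, \qquad \norm{\hat B - B_{\alpha_2}} \leq \eta, \qquad z,z' \in [1/2,2].
\]
\end{lemma}

\begin{proof}
We measure matrices in the Frobenius norm, which dominates the operator norm. Let $R$ be the envelope of $(X_1,X_1')$. Since $\abs{\varphi(\alpha_1)},\abs{\psi(\alpha_2)} \leq 2$, the first term $Y_1$ of each of the four averages has norm at most
\begin{equation} \label{eq: summand}
e^{R/(2p)}\,(nK^2R + 2n) \leq 2pnK^2e^{R/p}.
\end{equation}
Hence $\norm{Y_1}_{L^p} \leq 2pnK^2\,6^{1/p} \leq 5pnK^2$, and the right side of \eqref{eq: MZ} is at most $\eta/3$. By Markov's inequality, all four averages are within $\eta$ of their means except with probability $4\cdot3^{-p} \leq \delta$. Finally, the weights lie between $e^{-R/4}$ and $e^{R/4}$, so Jensen's inequality places $\E z$ and $\E z'$ in $[6^{-1/4},6^{1/4}] \subset [5/8,15/8]$.
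\end{proof}

The next lemma is an elementary case of the $\sin\Theta$ theorem \cite{DK}. It needs no eigengap, because the threshold itself separates the retained eigenvalues from zero.

\begin{lemma}[Thresholding] \label{lem: threshold}
Let $\beta > 0$, $\epsilon \in (0,1)$ and $z \in [1/2,2]$. Let $M,\hat M$ be symmetric matrices such that $M$ maps $\R^n$ into $E$ and $\norm{\hat M - M} \leq \epsilon\beta/4$. Let $\hat E$ be the span of the eigenvectors of $\hat M/z$ whose eigenvalues exceed $\beta$ in absolute value. Then
\begin{enumerate}[nosep]
\item[a)] every unit vector in $\hat E$ is within $\epsilon$ of a unit vector in $E$;
\item[b)] if $\norm{M} \geq 3\beta$, then $\hat E \neq \{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\hat E$, the eigenvalues of $\hat M$ exceed $\beta/2$ in absolute value. So a unit vector $v \in \hat E$ can be written as $v = \hat Mu$ with $\norm{u}_2 \leq 2/\beta$. The vector $Mu$ lies in $E$ and is within $\epsilon/2$ of $v$. It is thus nonzero, and normalizing it moves it by at most $\epsilon/2$. This proves a). For b), note that $\norm{\hat M/z} \geq (3\beta - \beta/4)/2 > \beta$.
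\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: guarantee}]
By \eqref{eq: N}, Lemma \ref{lem: concentration} applies with $\eta = \epsilon\min\{\beta_1,\beta_2,1\}/8$. On the resulting event, and in view of Lemma \ref{lem: range}, we may apply Lemma \ref{lem: threshold} to $(A_{\alpha_1},\hat A,z,\beta_1)$ and to $(B_{\alpha_2},\hat B,z',\beta_2)$. The corresponding spaces are $\hat E_\Phi$ and $\hat E_\Psi$, so part a) gives the claim about unit vectors. Isotropy forces $r \geq 3$, so \eqref{eq: signal} and \eqref{eq: parameters} show that $\norm{A_{\alpha_1}} \geq 3\beta_1$ or $\norm{B_{\alpha_2}} \geq 3\beta_2$. By part b), one of the two spaces is non-trivial.
\end{proof}

\section{Discussion}

In \cite{TV} the two traces are studied separately. Moments of order above $r$ then contribute errors of unknown sign, and the scaling parameters must be small enough for the leading term to dominate. In the combination \eqref{eq: identity}, every moment contributes with the same sign, so there is no remainder to estimate.

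This has two further benefits. First, $\alpha_1$ and $\alpha_2$ can be chosen without knowing $r$ or $D$. Second, the degree of the sample bound is visibly linear in $r$. By comparison, the lemmas in Section 5 of \cite{TV} take $\alpha_2$ of order at most $K^{-2r}d^{-r-1}$ and $\beta_2$ proportional to $\alpha_2^{r-1}$, so that, as written, they give exponents of $K$ and $d$ that are quadratic in $r$. We do not claim that our exponents are optimal.

\subsection{Conjectures and questions}

Tan and Vershynin conjectured that Reweighted PCA recovers all of $E$ when $\tilde X$ has no gaussian marginal. A trace certifies only one outlying eigenvalue, so our argument does not settle this. It would be interesting to find a matrix inequality behind \eqref{eq: identity} that treats each direction of $E$ separately.

\begin{thebibliography}{99}

\bibitem{Blanchard}
{\sc Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., and M\"uller, K.-R.}
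In search of non-Gaussian components of a high-dimensional distribution.
{\em J. Mach. Learn. Res. 7} (2006), 247--282.

\bibitem{BV}
{\sc Brubaker, S.~C., and Vempala, S.~S.}
Isotropic PCA and affine-invariant clustering.
In {\em Proc. FOCS} (2008), 551--560.

\bibitem{DK}
{\sc Davis, C., and Kahan, W.~M.}
The rotation of eigenvectors by a perturbation. III.
{\em SIAM J. Numer. Anal. 7} (1970), 1--46.

\bibitem{DH}
{\sc Dudeja, R., and Hsu, D.}
Statistical-computational trade-offs in tensor PCA and related problems via communication complexity.
arXiv:2204.07526.

\bibitem{GS}
{\sc Goyal, N., and Shetty, A.}
Non-Gaussian component analysis using entropy methods.
arXiv:1807.04936.

\bibitem{GVX}
{\sc Goyal, N., Vempala, S., and Xiao, Y.}
Fourier PCA and robust tensor decomposition.
In {\em Proc. STOC} (2014), 584--593.

\bibitem{Gretton}
{\sc Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B., and Smola, A.}
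A kernel two-sample test.
{\em J. Mach. Learn. Res. 13} (2012), 723--773.

\bibitem{Haagerup}
{\sc Haagerup, U.}
The best constants in the Khintchine inequality.
{\em Studia Math. 70} (1981), 231--283.

\bibitem{HV}
{\sc Henze, N., and Visagie, J.}
Testing for normality in any dimension based on a partial differential equation involving the moment generating function.
arXiv:1901.03986.

\bibitem{KC}
{\sc Kellner, J., and Celisse, A.}
A one-sample test for normality with kernel methods.
arXiv:1507.02904.

\bibitem{Schoenberg}
{\sc Schoenberg, I.~J.}
Positive definite functions on spheres.
{\em Duke Math. J. 9} (1942), 96--108.

\bibitem{Tan}
{\sc Tan, Y.~S.}
Energy optimization for distributions on the sphere and improvement to the Welch bounds.
arXiv:1612.06343.

\bibitem{TV}
{\sc Tan, Y.~S., and Vershynin, R.}
Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods.
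arXiv:1704.01041 (April 2017). An extended version appeared in {\em Proc. COLT}, PMLR 75 (2018), 498--534.

\bibitem{VX}
{\sc Vempala, S.~S., and Xiao, Y.}
Structure from local optima: factoring distributions and learning subspace juntas.
arXiv:1108.3329.

\bibitem{Vershynin}
{\sc Vershynin, R.}
Introduction to the non-asymptotic analysis of random matrices.
In {\em Compressed Sensing}, Cambridge University Press (2012), 210--268.

\end{thebibliography}

\appendix

\section{The first and second gaussian tests} \label{app: tests}

Theorems 2.1--2.3 of \cite{TV} were not needed above, but they follow quickly from the same identities.

Let $X$ be any random vector with finite moments of order $j$, and let $m_j$ and $\gamma_j$ be the $j$-th moment and absolute moment of $N(0,1)$. Since $\E\inprod{x,g}^j = m_j\norm{x}_2^j$, equation \eqref{eq: square} reads
\[
\norm{T_j}_2^2 = \big(\E\inprod{X,X'}^j - \E\inprod{g,g'}^j\big) - 2m_j\big(\E\norm{X}_2^j - \E\norm{g}_2^j\big).
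\]
If $\norm{X}_2$ and $\inprod{X,X'}$ have the laws of $\norm{g}_2$ and $\inprod{g,g'}$, then every $T_j$ vanishes. The gaussian law is determined by its moments, so $X$ is standard gaussian. This is the first test. In general, the first bracket is at least $\norm{T_j}_2^2/2$, or the second is at least $\norm{T_j}_2^2/(4\gamma_j)$ in absolute value. Since $\norm{T_j}_2$ bounds the deviation of the $j$-th moment of every marginal, this gives the robust first test.

Now let $X$ be non-gaussian and satisfy \eqref{eq: model} and \eqref{eq: subgaussian}, the setting in which the second test is proved in \cite{TV}. By Lemma \ref{lem: envelope}, $\tr A_\alpha$ and $\tr B_\alpha$ are analytic near $\alpha = 0$, and by \eqref{eq: identity} they do not both vanish identically. So one of them is nonzero for all small $\alpha \neq 0$. Then $\Phi_\alpha$ has an eigenvalue other than $\varphi(\alpha)$, or $\Psi_\alpha$ has one other than $\psi(\alpha)$. The eigenvectors for all such eigenvalues lie in $E$ by Lemma \ref{lem: range}.

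\section{Other choices of the scaling parameters} \label{app: untied}

In Theorem \ref{thm: guarantee}, the parameters $\alpha_1$ and $\alpha_2$ are negative and tied to one another. There is also a window in which each may take either sign and vary separately by any fixed factor. Its location depends on the law of $X$.

\begin{lemma}[Independent scaling parameters]
In the setting of Theorem \ref{thm: guarantee}, let $r$ be the least order with $D_r > 0$, and fix $\Lambda > 1$. Put $\rho = 1/(2pnK^2)$ and $\kappa = \rho^rD^2/(9\,r!)$. There are $a \in (0,\rho]$ and $c = c(r,\Lambda) > 0$ such that
\[
\max\{\norm{A_{\alpha_1}},\norm{B_{\alpha_2}}\} \geq c\kappa^2/n
\qquad\text{whenever } \abs{\alpha_1},\abs{\alpha_2} \in [a/\Lambda,a].
\]
\end{lemma}

\begin{proof}
The bound \eqref{eq: summand} also applies to the traces of the integrands in \eqref{eq: A and B}, for complex $\abs{\alpha} \leq \rho$. Hence $\frac\rho3\tr A_{\rho x}$ and $\frac\rho3\tr B_{\rho x}$ are analytic and bounded by $1$ in the disc $\abs{x} < 1$, and their Taylor coefficients have modulus at most $1$. Minimality of $r$ and independence in \eqref{eq: model} give $T_j = 0$ for $j<r$. Comparing coefficients of $t^{r-1}$ in \eqref{eq: identity}, we see that one of these two functions, say $h(x) = \sum_jh_jx^j$, has $\abs{h_k} \geq \kappa$ for some $k < r$.

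Let $0 < \abs{x} \leq q := \kappa^{1/r}/8$, and put $\mu = \max_{j \leq 2r}\abs{h_jx^j} \geq \kappa\abs{x}^r$. The terms with $j > 2r$ contribute at most $2\abs{x}^{2r+1} \leq \mu/4$. Two given nonzero terms are within a factor $8r$ of each other in modulus only when $\log\abs{x}$ lies in an interval of length at most $2\log(8r)$. There are at most $r(2r+1)$ pairs of terms of degree at most $2r$. So we can find $b \leq q$, with $q/b$ bounded in terms of $r$ and $\Lambda$, such that no pair is this close for $\abs{x} \in [b/\Lambda,b]$. For such $x$,
\[
\abs{h(x)} \geq \mu - 2r\cdot\frac{\mu}{8r} - \frac\mu4 \geq \frac{\kappa\abs{x}^r}{2} \geq c\kappa^2.
\]
Take $a = \rho b$ and use $\abs{\tr M} \leq n\norm{M}$.
\end{proof}

With this lemma in place of \eqref{eq: signal}, Section \ref{sec: guarantee} proves the conclusion of Theorem \ref{thm: guarantee} for all such $\alpha_1,\alpha_2$ and all $0 < \beta_1,\beta_2 \leq c\kappa^2/(3n)$, under the same condition \eqref{eq: N}. When $\beta_1,\beta_2$ are within constant multiples of this bound, the sample size is again a polynomial of degree linear in $r$.

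\end{document}
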